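# The Noise Floor of Line Search with Probabilistic Gradients: A Threshold Curve and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of queries needed to reach an $\epsilon$-stationary point of an $L$-smooth nonconvex function with initial gap $\Delta$. Function values carry errors of size at most $\epsilon_f$, and gradient estimates have relative error at most $\theta\in(0,1)$ with probability at least $1-\delta$. Line search guarantees for this oracle stop at a noise floor $\epsilon^2\approx L\epsilon_f$. We identify a curve $\delta^*(\theta)$ that decides, for every pair $(\theta,\delta)$ not on it, whether any algorithm can pass this floor efficiently.

Below the curve, $O(L\Delta/\epsilon^2)$ queries suffice at every noise level. Above it, the dimension-free complexity is $(L\Delta/\epsilon^2)\exp(\Theta(L\epsilon_f/\epsilon^2))$, provided $L\epsilon_f/\epsilon^2$ and $\Delta/\epsilon_f$ are large. The constants depend on $\theta$ and $\delta$. The curve is defined by a covering problem on the sphere. It equals $1/2$ for $\theta\le1/\sqrt2$, equals $1/q$ on an interval for every integer $q\ge3$, and tends to zero as $\theta\to1$. Thus the floor can be unavoidable even when most estimates are accurate descent directions. We also determine the cost of approaching $\delta=1/2$ when $\theta<1/\sqrt2$, and extend the lower bound to Polyak–Łojasiewicz functions.

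## 1 Introduction

Consider the problem $\min_{x\in\mathbb R^n}\phi(x)$, where $\phi$ is smooth and neither $\phi$ nor $\nabla\phi$ can be evaluated exactly. Berahas, Cao and Scheinberg [2], extending the work of Cartis and Scheinberg [5], analyzed a line search for this problem. In their model, function values have errors bounded by $\epsilon_f$, and gradient estimates satisfy the norm condition with parameter $\theta$, except with probability $\delta$. Write

$$\gamma=L\epsilon_f/\epsilon^2,$$

which agrees with their parameter $\gamma$ up to a constant factor. For nonconvex $\phi$ they require $\theta<1/2$, $\delta<1/2$ and $\gamma\le c(1-2\delta)^2$. They obtain $O\big(L\Delta/((1-2\delta)^2\epsilon^2)\big)$ expected iterations, plus a term that depends on the initial step size. The restriction on $\gamma$ is the *noise floor*.

Later analyses keep such a floor. Jin, Scheinberg and Xie [7] need only $\gamma\le c(1-2\delta)$, under a related accuracy condition. Scheinberg and Xie [8] allow $\delta>1/2$. A recent survey of inexact oracles is [3]. These results are upper bounds for particular methods. The lower bounds of [1, 4, 9] apply to exact, unbiased or absolutely biased derivatives, and do not explain a floor caused by the function values. Indeed, one may suspect that this floor is an artifact of the Armijo test, since gradient descent needs no function values at all.

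We determine when this suspicion is correct. The answer depends only on what repeated sampling at a *single* point can reveal. If sampling always certifies a descent direction, the floor can be removed. If it can fail to do so, with any slack in $\theta$, then no way of combining queries at different points removes the floor at subexponential cost.

**Assumptions.** All norms are Euclidean, or the induced operator norms.

**Assumption 1.1 (Objective).** The gradient of $\phi$ is $L$-Lipschitz, and $\phi(0)-\inf\phi\le\Delta$.

**Assumption 1.2 (Oracle).** A query at $x$ returns a number $f$ and a vector $G$. Always $|f-\phi(x)|\le\epsilon_f$. Conditionally on the past, with probability at least $1-\delta$, the vector is *accurate*:
$$\|G-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|.$$

An algorithm is any randomized adaptive rule for choosing queries, and it knows all the parameters. Let $N_\epsilon$ be the index of the first query with $\|\nabla\phi(x)\|\le\epsilon$. As in [2], the algorithm does not have to recognize this point. Let $\mathcal N$ be the supremum over $n$ of the minimax value of $\mathbb E[N_\epsilon]$. An iteration of the line search in [2] uses two queries, so our lower bounds apply to it.

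**Summary of Results.** Put $\omega(\theta)=\sqrt{1-\theta^2}$. We define a nonincreasing function $\delta^*$ and prove that

$$\big\lfloor 1+1/\omega(\theta)\big\rfloor\le 1/\delta^*(\theta)\le 1+1/\omega(\theta).$$

We compute it exactly on infinitely many intervals (Theorem 2.2). Now let $0<\theta<1$, and let $\gamma$ and $\Delta/\epsilon_f$ exceed suitable constants. Corollary 5.2 gives the following table, in which $\delta^*(\theta\pm)$ are one-sided limits.

| Regime | Order of $\mathcal N\big/(L\Delta/\epsilon^2)$ | Constants depend on |
|---|---|---|
| $\delta<\delta^*(\theta+)$ | $1$ | $\theta,\delta$ |
| $\delta>\delta^*(\theta-)$ | $e^{\Theta(\gamma)}$ | $\theta,\delta$ |
| $\theta<1/\sqrt2$, $\delta\le1/2$ | $\min\{(1-2\delta)^{-2},e^{\Theta(\gamma)}\}$ | $\theta$ |

The last row contains all positive $\theta$ and all $\delta$ allowed in [2]. The main work is the lower bound, Theorem 5.1. Theorem 5.4 extends it to Polyak–Łojasiewicz (PL) functions.

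Several ingredients are borrowed. We link hard subproblems in a gated chain, following [1, 4], and use a standard inequality of Fano type. Keeping every gradient that explains enough of the samples is the viewpoint of list-decodable learning [6]. A threshold of the form $\omega/(1+\omega)$ appears in the analysis of the normalized subgradient method in [10], where $\omega$ is the cosine of a different angle.

**Organization.** Section 2 studies the curve, and Section 3 gives the upper bounds. Section 4 constructs and analyzes the hard instances. Section 5 derives the complexity bounds, and Section 6 lists what remains open.

## 2 The Threshold Curve

If $\nabla\phi(x)\ne0$, an accurate estimate is nonzero, and its angle with $\nabla\phi(x)$ has cosine at least $\omega(\theta)$. This motivates the following definition.

**Definition 2.1.** A pair $(\theta,\delta)\in[0,1)^2$ is *ambiguous* if, for some $d$, there are a finite set $\mathcal U\subset\mathbb R^d$ of unit vectors with $0\in\operatorname{conv}\mathcal U$, and a random unit vector $\hat g$ with finitely many values, such that
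$$\mathbb P\big(\langle u,\hat g\rangle\ge\omega(\theta)\big)\ge1-\delta\qquad\text{for every }u\in\mathcal U.$$
Set $\delta^*(\theta)=\inf\{\delta:(\theta,\delta)\text{ is ambiguous}\}$.

In words, one distribution of answers is consistent with several gradients that have no common descent direction. Ambiguity persists when $\theta$ or $\delta$ increases, so $\delta^*$ is nonincreasing. For integers $q\ge2$, define $\theta_q$ by $\omega(\theta_q)=1/(q-1)$. Thus $\theta_2=0$ and $\theta_3=\sqrt3/2$.

**Theorem 2.2.**

1. Each pair $(\theta_q,1/q)$ is ambiguous. With $\omega=\omega(\theta)$,
$$\frac{\omega}{1+\omega}\le\delta^*(\theta)\le\frac1{\lfloor1+1/\omega\rfloor}.$$
2. For every $q\ge2$ there is $\theta_q'>\theta_q$ such that $\delta^*=1/q$ on $[\theta_q,\theta_q']$. One can take $\theta_2'=1/\sqrt2$.

*Proof.* Let $\mathcal U$ consist of the $q$ vertices of a regular simplex, and let $\hat g$ be uniform on $-\mathcal U$. Then $\langle u,\hat g\rangle=1/(q-1)$ with probability $1-1/q$. This proves the first claim and the upper bound.

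Now let $(\theta,\delta)$ be ambiguous. Draw $u$, independently of $\hat g$, from a law $\nu$ on $\mathcal U$ with mean zero. Say that $\hat g$ *misses* $u$ if $\langle u,\hat g\rangle<\omega$, and let $M_{\hat g}$ be the set of vectors it misses. The variable
$$F=\langle u,\hat g\rangle-\omega+(1+\omega)\mathbf 1\{u\in M_{\hat g}\}$$
is nonnegative, and $\mathbb E[F\mid\hat g]=(1+\omega)\nu(M_{\hat g})-\omega$. Hence $\delta\ge\mathbb P(u\in M_{\hat g})\ge\omega/(1+\omega)$, which completes part 1.

For part 2, suppose also that $\delta<1/q$. By a union bound, for any $u_1,\dots,u_q\in\mathcal U$ some value of $\hat g$ misses none of them. Therefore
$$\|u_1+\dots+u_q\|\ge q\omega.\tag{2.1}$$
If $q=2$ and $\theta\le1/\sqrt2$, this makes all inner products in $\mathcal U$ nonnegative, contradicting $0\in\operatorname{conv}\mathcal U$.

For general $q$, suppose that $1-t^2\le(q-1)\omega\le1$, where $t>0$ is small in terms of $q$. Then $\mathbb E F\le(1+\omega)/q-\omega\le t^2$. Call $(u,\hat g)$ *tight* if $\hat g$ misses $u$, $F\le t$ and $\mathbb E[F\mid\hat g]\le t$. A tight pair satisfies
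$$\|u+\hat g\|^2=2F\le2t,\qquad \nu(M_{\hat g})\le\frac{\omega+t}{1+\omega}.$$
By Markov's inequality, a random pair is tight with probability at least $\omega/(1+\omega)-2t$. This bound tends to $1/q$ as $t\to0$.

Suppose that fewer than $q$ tight pairs $(u_i,\hat g_i)$ have been chosen. The probability that $\hat g$ misses $u$ and $u\in\bigcup_iM_{\hat g_i}$ is at most $\frac{q-1}{q}\cdot\frac{\omega+t}{1+\omega}$, which tends to $(q-1)/q^2<1/q$. For small $t$ we can therefore choose $q$ tight pairs such that $\hat g_i$ does not miss $u_j$ for $i<j$. Then $\langle u_i,u_j\rangle\le\sqrt{2t}-\omega$, so
$$\|u_1+\dots+u_q\|^2\le qt^2+q^2\sqrt{2t}.$$
This contradicts (2.1) for small $t$. ∎

## 3 Two Generic Algorithms

The first algorithm ignores the function values.

**Theorem 3.1.** Let $\theta<\theta_1<1$, $\delta<\delta^*(\theta_1)$ and $\Delta\ge\epsilon^2/L$. For every $\epsilon_f$,
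$$\mathcal N\le\frac{C}{(\delta^*(\theta_1)-\delta)^2}\,\frac{L\Delta}{\epsilon^2},$$
where $C$ depends only on $\theta$ and $\theta_1$.

*Proof.* Put $\omega=\omega(\theta)$, $\varsigma=(\omega-\omega(\theta_1))/2$ and $\delta'=(\delta+\delta^*(\theta_1))/2$. At the current point take
$$R=\left\lceil\frac{2\ln(4/\varsigma)}{(\delta^*(\theta_1)-\delta)^2}\right\rceil$$
gradient samples. Normalize them, replacing zero by any unit vector. Call a unit vector a *candidate* if its inner product with at least $(1-\delta')R$ of the normalized samples is at least $\omega$. If there are no candidates, stay at the current point. Otherwise let $z$ be the point of least norm in their convex hull, and take a step of length $\varsigma\epsilon/(2L)$ in the direction $-z$.

We claim that $\|z\|\ge\varsigma$. If not, write $z$ as a finite convex combination of candidates $u_j$. The unit vectors $(u_j-z)/\|u_j-z\|$ have $0$ in their convex hull. Each has inner product at least $(\omega-\varsigma)/(1+\varsigma)\ge\omega(\theta_1)$ with a fraction $1-\delta'$ of the samples. Then $(\theta_1,\delta')$ is ambiguous, a contradiction.

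Consequently $z/\|z\|$ has inner product at least $\varsigma$ with every candidate. By the Azuma–Hoeffding inequality, the direction of a nonzero $\nabla\phi$ is a candidate with probability at least $1-\varsigma/4$. The expected slope along the unit step direction is therefore at most $-\varsigma\|\nabla\phi\|/2$. While $\|\nabla\phi\|>\epsilon$, each iteration decreases $\phi$ in expectation by at least $\varsigma^2\epsilon^2/(8L)$. Optional stopping gives $\mathbb E[N_\epsilon]\le1+8RL\Delta/(\varsigma^2\epsilon^2)$. ∎

The second algorithm tests for decrease only after a block of steps.

**Theorem 3.2.** Let $\theta,\delta<1$ and $\Delta\ge\epsilon_f+\epsilon^2/L$. Then
$$\mathcal N\le C\,\frac{L\Delta}{\epsilon^2}\,(1-\delta)^{-1-C\gamma},$$
where $C$ depends only on $\theta$.

*Proof.* Put $\omega=\omega(\theta)$, $R=\lfloor10\gamma/\omega^2\rfloor+1$ and $\bar e=R\omega^2\epsilon^2/(10L)$, so that $\bar e>\epsilon_f$. From a base point take $R$ steps of length $\omega\epsilon/L$, each along a freshly queried $-G$. If $G=0$, do not move. Make the endpoint the new base if its observed value is lower by at least $3\bar e$. Otherwise return to the old base.

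An accepted block decreases $\phi$ by at least $\bar e$, so at most $\Delta/\bar e$ blocks are accepted. With conditional probability at least $(1-\delta)^R$, all $R$ estimates in a block are accurate. Such a block either visits an $\epsilon$-stationary point or decreases $\phi$ by at least $5\bar e$, in which case it is accepted. Hence
$$\mathbb E[N_\epsilon]\le(R+1)(\Delta/\bar e+1)(1-\delta)^{-R}.\qquad∎$$

## 4 Analysis of the Hard Instances

Fix an ambiguous pair $(\theta_0,\delta_0)$, with $\mathcal U\subset\mathbb R^d$ and $\hat g$ as in Definition 2.1. Fix a law $\nu$ on $\mathcal U$ with mean zero, and fix $\theta\in(\theta_0,1)$. Let $\mathcal G$ be the law of $g=\omega(\theta_0)\hat g$. If $\langle u,\hat g\rangle\ge\omega(\theta_0)$, then $\|g-u\|\le\theta_0$. Hence
$$\mathcal G(\|g-u\|\le\theta_0)\ge1-\delta_0\qquad(u\in\mathcal U).\tag{4.1}$$
Choose $\eta\in(0,1/2)$ with $\theta_0/(1-\eta)+2\eta\le\theta$. In this section, all constants depend only on the data just fixed.

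The hard function has a clock variable and $m$ memory cells, each with a secret vector in $\mathcal U$. As the clock advances, the cells are rewritten in cyclic order. While a cell is rewritten, true descent moves it toward the negative of its secret. The oracle hides that direction by means of (4.1). Between rewrites the cell is held by small barriers, whose slopes hide the secret within the relative error, and its contribution to the objective fades slowly. We will show that the gradient is small only when the cells are strongly correlated with their secrets.

Let $\sigma(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right.

### 4.1 One Memory Cell

Set
$$\zeta=\eta^2/48,\q\quad a=3\zeta^2,\qquad h=a/40,\qquad\Gamma=5+1/\eta.$$
Choose $\xi>0$ such that $4/\xi$ is an even integer and $d(\Gamma+6)\xi\le6\zeta$. Define three scalar functions, each applied coordinatewise to vectors.

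- The *staircase* is $\chi(y)=\xi\big(j+\sigma(y/\xi-j)\big)$ for $|y|\le4$, where $j=\lfloor y/\xi\rfloor$. It equals $\pm4$ for $\pm y\ge4$.
- The *barrier* is $e(y)=\Gamma\operatorname{dist}(\chi(y),2\xi\mathbb Z)$.
- The *clamp* is $\psi(y)=\int_0^y(1-\sigma(|x|-5))\,dx$. It is the identity on $[-5,5]$, and $|\psi|\le6$.

Since $\chi'$ vanishes on $\xi\mathbb Z$, all three have Lipschitz derivatives. Moreover $|e'|=\Gamma\chi'$, $0\le e\le\Gamma\xi$, and $e=0$ outside $(-4,4)$. For $y,s\in\mathbb R^d$, put
$$V_s(y)=\tfrac12\|\chi(y)\|^2+\sum_je(y_j)+12\zeta+\langle s,\chi(y)\rangle.$$
If $\|s\|\le1$, then $|\partial_jV_s|\ge(\Gamma-5)\chi'(y_j)$. Writing $D$ for the Jacobian, we obtain
$$\|D\chi(y)\|\le\eta\|\nabla V_s(y)\|.\tag{4.2}$$

The next lemma restores a faded cell $\zeta V_s$ to full strength.

**Lemma 4.1.** There are bounded functions $A(\tau,y)\in\mathbb R$ and $B(\tau,y)\in\mathbb R^d$ on $[0,\infty)\times\mathbb R^d$, with bounded Lipschitz first derivatives and $\|D_yB\|\le3/2$, such that $Z_s=A+\langle s,B\rangle$ has the following properties. Part (i) holds for $\|s\|\le1$, and the others for $\|s\|=1$.

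(i) $Z_s\ge-1$, $Z_s(0,\cdot)=\zeta V_s$, $\partial_\tau Z_s(0,\cdot)=0$, and $Z_s(\tau,\cdot)=V_s$ for $\tau\ge h$.

(ii) $y_j\,\partial_jZ_s\ge0$ whenever $|y_j|\ge4$.

(iii) $\partial_\tau Z_s\le C\big(\|\nabla_yZ_s\|+\operatorname{dist}(y,[-4,4]^d)\big)$.

(iv) At every point, at least one of the following holds:
$$\tau\le h\quad\text{and}\quad\partial_\tau Z_s\le-\|\partial_\tau B\|;\tag{4.3}$$
$$\partial_\tau B=0\quad\text{and}\quad\|\nabla_yZ_s\|\ge(1-\eta)\|D_yB\|.\tag{4.4}$$

*Proof.* Write $z=\psi(y)$ and $\chi=\chi(y)$. For $\kappa\ge1$, let
$$A^{[\kappa]}=\frac\kappa2\|z\|^2+\frac{\eta^2}{2\kappa}-6\zeta.$$
We pass through the following six pairs.

| $i$ | $A_i$ | $B_i$ |
|---|---|---|
| 0 | $\zeta V_0$ | $\zeta\chi$ |
| 1 | $\zeta\lVert z\rVert^2/(36d)-3\zeta$ | $0$ |
| 2 | $\lVert z\rVert^2/\zeta-3\zeta$ | $0$ |
| 3 | $A^{[1/\zeta]}$ | $z$ |
| 4 | $A^{[1]}$ | $z$ |
| 5 | $V_0$ | $\chi$ |

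Stage $i$ lasts for time $h/5$ and leads from row $i-1$ to row $i$, with interpolation parameter $\sigma(5\tau/h-i+1)$. In stage 4 we use $(A^{[\kappa]},z)$ and interpolate $\kappa$ linearly. In the other stages we interpolate $(A,B)$ linearly. Time derivatives vanish at the junctions, so the regularity claims hold.

Part (i) follows from $\frac\kappa2\|x\|^2+\langle s,x\rangle\ge-\frac12$. For (ii), let $|y_j|\ge4$. Then $\chi'(y_j)=e'(y_j)=0$, while $z_j$ and $\kappa z_j+s_j$ have the sign of $y_j$. It remains to check (iii) and (iv). For $\tau\ge h$ they follow from (4.2).

*Stages 1, 3 and 5.* It suffices to prove that $A_{i-1}-A_i\ge2\|B_{i-1}-B_i\|$. This gives (4.3), and hence (iii). Since $\|z\|^2\le36d$,
$$A_0-A_1\ge\zeta\big(\tfrac12\|\chi\|^2+2\big)\ge2\zeta\|\chi\|,\qquad A_2-A_3\ge\frac{\|z\|^2}{2\zeta}+2\zeta\ge2\|z\|.$$
For stage 5,
$$A_4-A_5-2\|z-\chi\|\ge6\zeta+\sum_j\Big[\tfrac12(z_j^2-\chi_j^2)-e(y_j)-2|z_j-\chi_j|\Big].$$
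If $|y_j|\le4$, then $|z_j-\chi_j|\le\xi$, and the bracket is at least $-(\Gamma+6)\xi$. If $|y_j|\ge4$, the bracket equals $\frac12(z_j^2-16)-2(|z_j|-4)\ge0$. By the choice of $\xi$, the right side is nonnegative.

*Stage 2.* Here $B=0$, so (4.4) holds, and $\partial_\tau Z_s\le C\|z\|^2$. If $y\in[-5,5]^d$, then $\|\nabla_yZ_s\|\ge\zeta\|z\|/(18d)$. Otherwise the distance in (iii) is at least $1$. Since $z$ is bounded, (iii) holds in both cases.

*Stage 4.* Here $\partial_\tau B=0$, and
$$\partial_\tau Z_s=\tfrac12\dot\kappa\,\big(\|z\|^2-\eta^2/\kappa^2\big),\qquad\dot\kappa\le0.$$
If $\kappa\|z\|\ge\eta$, this gives (4.3) and (iii). Otherwise $z=y$, $D_yB=I$ and $\|\nabla_yZ_s\|=\|\kappa y+s\|\ge1-\eta$. This gives (4.4), and also (iii), because $\partial_\tau Z_s$ is bounded. ∎

### 4.2 One Level

Let $m\ge4/a$ be an integer, and put $\Lambda=\ln(1/\zeta)>1$. Define
$$W_s(\tau,y)=e^{-\Lambda\tau/m}Z_s(\tau,y)\qquad(0\le\tau\le m),$$
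and extend it with period $m$ in $\tau$. By Lemma 4.1(i), values and first derivatives match at the endpoints.

A *secret* is a tuple $s=(s^0,\dots,s^{m-1})\in\mathcal U^m$. For $t\in\mathbb R$ and $y^0,\dots,y^{m-1}\in\mathbb R^d$, set
$$P_s(t,y)=\sum_{l=0}^{m-1}W_{s^l}(t-l,y^l).$$
We use the same formula for any tuple of vectors of norm at most $1$. Let $\tau_l=(t-l)\bmod m$ and $w_l=e^{-\Lambda\tau_l/m}\in[\zeta,1]$. The *active cell* is $i=\lfloor t\rfloor\bmod m$. Every other cell contributes $w_lV_{s^l}(y^l)$. Therefore
$$\partial_tP_s=-\frac\Lambda mP_s+w_i\,\partial_\tau Z_{s^i}(\tau_i,y^i).\tag{4.5}$$

We add two terms. The first is a $1$-periodic $C^2$ function $b:\mathbb R\to[0,1]$, with $b'=-2$ on $[0,h]$ and $b'\le a/4$ everywhere. It exists because $h=a/40$.

The second term will prevent an algorithm from skipping levels by luck. By a volume argument, the ball of radius $4$ in $\mathbb R^{d'}$ contains $2^{d'}$ points at mutual distances at least $2$. Call them *keys*. For a key $\bar p$ and $p\in\mathbb R^{d'}$, put
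$$R(p)=\frac{4m\,\varrho^2}{1+\varrho^2},\qquad\varrho=\|p/\sqrt m-\bar p\|.$$
Say that $p$ *matches* the key if $\varrho<1$. Each $p$ matches at most one key.

A *level* has variables $(t,y,p)$ and functions
$$E=P_s+b+R,\qquad v=E/m,$$
$$Q=\tfrac12\sum_l\operatorname{dist}(y^l,[-4,4]^d)^2+\tfrac12(\|p\|-4\sqrt m)_+^2.$$

**Lemma 4.2.** There are constants $C$, $\bar v\ge10$ and $\epsilon_0\in(0,1]$, independent of $m$ and $d'$, such that:

(i) $-1\le v\le\bar v-1$, $\|\nabla E\|\le C\sqrt m$, and $\nabla E$ is $C$-Lipschitz;

(ii) $\langle\nabla E,\nabla Q\rangle\ge0$;

(iii) if $v>a$, then $\max\{\|\nabla E\|,\|\nabla Q\|\}\ge\epsilon_0$;

(iv) if $p$ does not match the key, then $v\ge1$.

*Proof.* The bounds on $v$ and $\|\nabla E\|$ are immediate. The second derivatives of the active cell are bounded. Each other cell has $tt$, $ty^l$ and $y^ly^l$ derivatives of sizes $O(m^{-2})$, $O(m^{-1})$ and $O(1)$, and different cells do not interact. Thus the Hessian of $P_s$ is bounded almost everywhere, uniformly in $m$. The same holds for $b$ and $R$, which proves (i).

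Part (ii) follows from Lemma 4.1(ii), and from $\langle p-\sqrt m\,\bar p,p\rangle\ge0$ when $\|p\|\ge4\sqrt m$. For (iv), use $R\ge2m$ and $P_s\ge-m$.

For (iii), note that $b\le am/4$. Hence $P_s>am/2$ or $R>am/4$. In the first case, (4.5), Lemma 4.1(iii) and $w_i\ge\zeta$ give
$$-\|\nabla E\|\le\partial_tE\le-\frac a2+\frac a4+C\big(\|\nabla E\|+\|\nabla Q\|\big).$$
In the second case, if $\varrho\le9$, direct differentiation gives $a/4<R/m\le C\|\nabla R\|$. If $\varrho>9$, then $\|\nabla Q\|\ge\sqrt m$. ∎

Set $\rho=\min\{a,\eta\epsilon_0/(4\Lambda)\}$. A point *exposes* the level if
$$|H|>\rho m,\qquad\text{where}\quad H=\sum_{l\ne i}w_l\langle s^l,\chi(y^l)\rangle.$$
At a point that does not expose it, the inequality $w_lV_0\ge12\zeta^2=4a$ gives
$$P_s\ge4a(m-1)-1-\rho m\ge2am,\qquad\text{so}\quad v\ge2a.\tag{4.6}$$

For $\|g\|\le1$, the *decoy* $\hat s(g)$ at a point is the tuple with $g$ in the active position and zeros elsewhere. Its value of $H$ is zero, so it also satisfies (4.6) at that point. From now on, $m$ exceeds a sufficiently large constant.

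**Lemma 4.3.** Consider a point that does not expose the level, and let $X=P_s-P_{\hat s(g)}$, with the decoy held fixed. At this point $|X|\le2\rho m$, and
$$\|\nabla X\|\le2\Lambda\rho+\Big(\frac{\|g-s^i\|}{1-\eta}+\eta\Big)\|\nabla E\|.$$

*Proof.* We have $X=H+w_i\langle s^i-g,B(\tau_i,y^i)\rangle$. Since $B$ is bounded, $|X|\le2\rho m$ for large $m$.

The gradient of $X$ is a sum of three vectors. The first comes from differentiating the weights, and has norm $\Lambda|X|/m\le2\Lambda\rho$. The second has blocks $w_lD\chi(y^l)s^l$ for $l\ne i$. By (4.2), its norm is at most $\eta\|\nabla E\|$. The third is $w_i(DB)^T(s^i-g)$, where $DB$ is the Jacobian in $(\tau,y)$. So it suffices to show that
$$(1-\eta)w_i\|DB\|\le\|\nabla E\|.$$
Under (4.4), this follows from the $y^i$ block of $\nabla E$. Under (4.3), we have $b'=-2$, and (4.5) and (4.6) give
$$-\partial_tE\ge2+w_i\|\partial_\tau B\|\ge w_i\|DB\|.\qquad∎$$

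### 4.3 The Chain and Its Oracle

Take $K=4J$ levels on separate blocks of variables, each with its own secret and key. Subscripts now refer to levels, and $Q=\sum_kQ_k$. Let $\Psi(v)=1-\sigma(v/a-1)$, which equals $1$ for $v\le a$ and $0$ for $v\ge2a$. With $v_0=0$, define
$$\Phi(x)=Q(x)+m\sum_{k=1}^K\Psi(v_{k-1})(v_k-\bar v).$$
The *front* of $x$ is
$$k(x)=1+\max\{0\le j\le K:v_j<2a\}.$$
Terms of the sum with index above $k(x)$ vanish at $x$, together with their gradients.

**Lemma 4.4.** The gradient of $\Phi$ is $\ell$-Lipschitz, for a constant $\ell$. Moreover $\Phi(0)\le0$, $\Phi\ge-(\bar v+1)mK$ and $\|\nabla\Phi\|^2\ge2Q$. If some $v_k>a$, and in particular if $k(x)\le K$, then $\|\nabla\Phi(x)\|\ge\epsilon_0$.

*Proof.* Block $k$ of $\nabla\Phi$ is $\lambda_k\nabla E_k+\nabla Q_k$, where
$$\lambda_k=\Psi(v_{k-1})+|\Psi'(v_k)|(\bar v-v_{k+1})\ge0,$$
and the second term is absent for $k=K$. By Lemma 4.2(ii),
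$$\|\nabla_k\Phi\|\ge\max\{\lambda_k\|\nabla E_k\|,\|\nabla Q_k\|\}.\tag{4.7}$$
Hence $\|\nabla\Phi\|^2\ge\|\nabla Q\|^2=2Q$. For the first $k$ with $v_k>a$ we have $\lambda_k\ge1$, so Lemma 4.2(iii) gives the last claim.

Each $\lambda_k$ is bounded, and is $(C/\sqrt m)$-Lipschitz in the three blocks on which it depends. By Lemma 4.2(i), $\lambda_k\nabla E_k$ is $C$-Lipschitz in these blocks. Summing squares proves smoothness. The bounds on $\Phi$ follow from those on $v_k$ and from $Q(0)=0$. ∎

Fix $\delta\in[0,1)$. For $u\in\mathcal U$, let $\pi_u=\mathcal G(\|g-u\|>\theta_0)\le\delta_0$. If $\pi_u\le\delta$, put $\mathcal G_u=\mathcal G$. Otherwise obtain $\mathcal G_u$ by rescaling $\mathcal G$ on this event and on its complement, so that the event has probability $\delta$. Bounding relative entropy by the chi-squared divergence gives
$$\operatorname{KL}(\mathcal G_u\|\mathcal G)\le\beta^2:=\frac{(\delta_0-\delta)_+^2}{\delta_0(1-\delta_0)}.\tag{4.8}$$
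Indeed, in the rescaled case that divergence is $(\pi_u-\delta)^2/(\pi_u(1-\pi_u))$, which increases with $\pi_u$.

**The oracle.** At $x$, let $k=k(x)$. If $k>K$, or if $x$ exposes level $k$, answer exactly. Otherwise draw an independent *label* $g\sim\mathcal G_u$, where $u$ is the secret vector of the active cell of level $k$. Let $\Phi^g$ denote $\Phi$ with the secret of level $k$ replaced by $\hat s(g)$. Return
$$f=\Phi^0(x),\qquad G=\nabla\Phi^g(x).$$

**Lemma 4.5.** This oracle satisfies Assumption 1.2 for $\Phi$, with noise bound $m$.

*Proof.* By (4.6), both $\Psi(v_k)$ and $\Psi'(v_k)$ vanish, for the secret and for the decoy. Thus $\Phi-\Phi^g$ has the same value and gradient at $x$ as $\Psi(v_{k-1})X$. Taking $g=0$ gives $|f-\Phi(x)|\le2\rho m\le m$.

With probability at least $1-\delta$, we have $\|g-u\|\le\theta_0$. Since $\lambda_k=\Psi(v_{k-1})$, Lemma 4.3 and (4.7) then bound the error in block $k$ by
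$$2\Lambda\rho+\Big(\frac{\theta_0}{1-\eta}+\eta\Big)\|\nabla\Phi\|.$$
If $k>1$, the error in block $k-1$ is at most $2\rho|\Psi'(v_{k-1})|\,\|\nabla E_{k-1}\|$. Since $|\Psi'(v_{k-1})|\le\lambda_{k-1}$, this is at most $2\rho\|\nabla\Phi\|$. Finally, $\|\nabla\Phi\|\ge\epsilon_0$ and $2\Lambda\rho/\epsilon_0+2\rho\le\eta$. The total relative error is at most $\theta_0/(1-\eta)+2\eta\le\theta$. ∎

### 4.4 Analysis of the Query Process

Set
$$r=\frac{\rho^2m}{32d},\qquad M=\Big\lfloor\frac r8\min\{\beta^{-2},e^{r/4}\}\Big\rfloor,\qquad d'=\lceil\log_2(4JMK)\rceil,$$
with $0^{-2}=\infty$. For large $m$ we have $r\ge8$ and $M\ge1$, uniformly in $\delta$.

**Lemma 4.6.** Draw the secret of one level from $\nu^{\otimes m}$. A player chooses $M$ points adaptively, and after each receives only a label for its active cell. The probability that some point exposes the level is at most $1/2$.

*Proof.* Let $\mathbb P$ be the joint law of the secret and the transcript. Let $\mathbb P_0$ be their law when all labels are instead drawn from $\mathcal G$. By (4.8) and the chain rule, $\operatorname{KL}(\mathbb P\|\mathbb P_0)\le M\beta^2\le r/8$.

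Under $\mathbb P_0$, the points are independent of the secret. At a fixed point, $H$ is a sum of independent centered variables bounded by $4\sqrt d$. Let $\mathcal E$ be the event that some point exposes the level. Hoeffding's inequality gives
$$\mathbb P_0(\mathcal E)\le2Me^{-r}\le e^{-r/2}.$$
Data processing applied to the indicator of $\mathcal E$ gives
$$\mathbb P(\mathcal E)\ln\frac1{\mathbb P_0(\mathcal E)}\le\operatorname{KL}(\mathbb P\|\mathbb P_0)+\ln2\le\frac r4.\qquad∎$$

**Lemma 4.7.** For every algorithm there are secrets and keys for which the expected number of queries preceding the first one with $k(x)>K/2$ is at least $JM/4$.

*Proof.* Draw all secrets from $\nu^{\otimes m}$ and all keys uniformly, independently. We let a player simulate the algorithm in a game of $J$ rounds.

Round $j$ concerns level $k=2j-1$. At its start, the player knows the secrets of the levels below $k$ and the keys of the levels up to $k$. For each query that does not expose level $k$, the player receives a label for the active cell of that level. The round ends at its first exposing query or at its $M$th query, whichever comes first. The player is then told the secrets of levels $k,k+1$ and the keys of levels $k+1,k+2$.

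Call a query of this round *lucky* if it matches the key of a level above $k$. If it is not lucky, Lemma 4.2(iv) gives $k(x)\le k+1\le K/2$, and the player can generate the oracle's answer as follows.

- Suppose the query does not expose level $k$. By (4.6), $k(x)\le k$, and the known levels determine $k(x)$. If $k(x)=k$, the answer needs only known data and the label. If $k(x)<k$, it needs only known data and private randomness.
- Suppose the query exposes level $k$. The answer then needs only the data disclosed at the end of the round and private randomness.

The player always answers the algorithm in this way, as if the query were not lucky. The game is therefore independent of the undisclosed keys. It can be coupled with the real run so that the two agree until the first lucky query.

Let $T\le JM$ be the total number of queries in the game. At the start of a round, the secret of its level still has its prior law. By Lemma 4.6, the round has $M$ queries with probability at least $1/2$. Thus $\mathbb E[T]\ge JM/2$.

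A query matches a given undisclosed key with probability at most $2^{-d'}$. So some query is lucky with probability at most $JMK2^{-d'}\le1/4$. If none is lucky, the first $T$ queries of the real run have $k(x)\le K/2$. The expected number in the statement is therefore at least $JM/2-JM/4$ on average over secrets and keys, and hence for some fixed choice. ∎

## 5 Complexity Bounds

### 5.1 Nonconvex Functions

**Theorem 5.1.** Let $(\theta_0,\delta_0)$ be ambiguous, and let $\theta_0<\theta<1$. There are $c,C>0$, depending only on $\theta_0,\delta_0,\theta$, with the following property. For all $\delta\in[0,1)$, $\gamma\ge C$ and $\Delta\ge C\epsilon_f$,
$$\mathcal N\ge c\,\frac{L\Delta}{\epsilon^2}\,\min\Big\{\frac1{(\delta_0-\delta)_+^2},\ e^{c\gamma}\Big\}.$$
The bound holds in dimension $O\big((L\Delta/\epsilon^2)\log(\Delta/\epsilon_f)\big)$, with deterministic function errors and a gradient oracle whose law depends only on the query point.

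*Proof.* Put
$$\phi(x)=\alpha\,\Phi(x/\alpha'),\qquad\alpha=\frac{4\ell\epsilon^2}{L\epsilon_0^2},\qquad\alpha'=\frac{2\ell\epsilon}{L\epsilon_0},$$
and scale the oracle in the same way. By Lemma 4.4, $\nabla\phi$ is $L$-Lipschitz, and $\|\nabla\phi(x)\|\ge2\epsilon$ whenever $k(x/\alpha')\le K$. Choose
$$m=\lfloor\epsilon_f/\alpha\rfloor,\qquad J=\Big\lfloor\frac{\Delta}{4(\bar v+1)\alpha m}\Big\rfloor.$$
The hypotheses make $m$ sufficiently large and $J\ge1$. Lemmas 4.4 and 4.5 give Assumptions 1.1 and 1.2. Moreover $m=\Theta(\gamma)$ and $Jm=\Theta(L\Delta/\epsilon^2)$, so Lemma 4.7 yields the bound. The dimension is $K(1+md+d')$, where $K=\Theta(\Delta/\epsilon_f)$ and $d'=O(m+\log K)$. ∎

**Corollary 5.2.** Let $0<\theta<1$ and $0\le\delta<1$. Suppose that $\gamma$ and $\Delta/\epsilon_f$ exceed suitable constants.

1. If $\delta<\delta^*(\theta+)$, then $\mathcal N=\Theta(L\Delta/\epsilon^2)$.
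2. If $\delta>\delta^*(\theta-)$, or if $\theta>\theta_q$ and $\delta\ge1/q$ for some $q$, then $\mathcal N=(L\Delta/\epsilon^2)\,e^{\Theta(\gamma)}$.
3. If $\theta<1/\sqrt2$ and $\delta\le1/2$, then
$$c\,\frac{L\Delta}{\epsilon^2}\min\Big\{\frac1{(1-2\delta)^2},e^{c\gamma}\Big\}\le\mathcal N\le C\,\frac{L\Delta}{\epsilon^2}\min\Big\{\frac1{(1-2\delta)^2},e^{C\gamma}\Big\}.$$

In parts 1 and 2 the constants depend on $\theta$ and $\delta$. In part 3 they depend only on $\theta$.

*Proof.* The lower bounds in parts 1 and 3 follow from Theorem 5.1 with $(\theta_0,\delta_0)=(0,1/2)$. In part 2, the pair $(\theta_0,\delta)$ is ambiguous for some $\theta_0<\theta$, so we may take $\delta_0=\delta$. The upper bounds follow from Theorems 3.1 and 3.2, with $\theta_1$ slightly above $\theta$ in part 1 and $\theta_1=1/\sqrt2$ in part 3. ∎

**Remark 5.3.** For $\theta\in(\theta_q,\theta_q')$, the transition occurs exactly at $\delta=1/q$. For example, when $\theta$ is slightly above $\sqrt3/2$, the floor is removable if and only if $\delta<1/3$. On the hard side, multiplying the budget $L\Delta/\epsilon^2$ by a factor $T$ lowers the attainable $\epsilon^2$ by only a factor $O(\log T)$.

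Part 3 also explains the factor $(1-2\delta)^{-2}$ in [2]. Under the hypotheses of [2], $\gamma$ is bounded, and Theorem 3.2 removes that factor. Once $\gamma\ge C\log(2/(1-2\delta))$, the same factor is necessary and sufficient.

### 5.2 Polyak–Łojasiewicz Functions

The strongly convex analysis in [2] uses strong convexity only through the PL inequality
$$\|\nabla\phi\|^2\ge2\mu(\phi-\phi^\star),\qquad\phi^\star=\inf\phi.\tag{5.1}$$
It reaches a gap of order $L\epsilon_f/\mu$. This floor has the same threshold.

**Theorem 5.4.** Let $(\theta_0,\delta_0)$ be ambiguous, and let $\theta_0<\theta<1$. There is $c>0$, depending only on these three numbers, with the following property. Let $\delta\in[0,1)$ and $0<\epsilon_f\le\epsilon\le cL\epsilon_f/\mu$. Every algorithm has an instance satisfying (5.1) and Assumptions 1.1 and 1.2, with $\Delta=8\epsilon$, on which the expected number of queries needed to reach $\phi-\phi^\star\le\epsilon$ is at least
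$$c\,\frac L\mu\,\min\Big\{\frac1{(\delta_0-\delta)_+^2},\ \exp\Big(\frac{cL\epsilon_f}{\mu\epsilon}\Big)\Big\}.$$

*Proof.* Put $S=\bar vmK/10$. Since $\bar v\ge10$, the definition of $\Phi$ gives three facts:

- $-11S\le\Phi\le Q$ everywhere;
- $\Phi\ge-5.5S$ if $k(x)\le K/2$;
- $\Phi\le Q-9S$ if all $v_k\le a$.

Where $\Phi>-8S$, either some $v_k>a$ or $Q\ge S\ge1$. In both cases, Lemma 4.4 gives $\|\nabla\Phi\|\ge\epsilon_0$. Since $\Phi$ is smooth and bounded below, it must therefore take a value at most $-8S$.

Define
$$\Xi(u)=\int_{-\infty}^u\min\{1,(u'+8S)_+/S\}\,du',\qquad\widetilde\Phi=\Xi\circ\Phi.$$
Then $\min\widetilde\Phi=0$ and $\widetilde\Phi(0)\le7.5S$. Near any point with $k(x)\le K/2$ we have $\widetilde\Phi=\Phi+7.5S$, and at such a point $\widetilde\Phi\ge2S$. Use the previous oracle at these points, with values shifted by $7.5S$, and answer exactly elsewhere. Lemma 4.7 still applies.

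Where $\Phi\le-7S$, smoothness gives $\|\nabla\Phi\|^2\le2\ell(\Phi-\inf\Phi)\le8\ell S$. Hence $\nabla\widetilde\Phi$ is $9\ell$-Lipschitz. We next show that
$$\widetilde\Phi\le8S\epsilon_0^{-2}\|\nabla\widetilde\Phi\|^2.$$
This is trivial where $\Phi\le-8S$. Where $-8S<\Phi\le-7S$, it follows from $\Xi=S(\Xi')^2/2$. Where $\Phi>-7S$, it follows from $\widetilde\Phi\le Q+7.5S$ and $2Q\le\|\nabla\Phi\|^2$. So the ratio of the smoothness constant to the PL constant is at most $144\ell S/\epsilon_0^2$.

Take $J=\lceil\epsilon/\epsilon_f\rceil$, and take the largest $m$ for which this ratio is at most $L/\mu$. Then $m=\Theta(L\epsilon_f/(\mu\epsilon))$, which is sufficiently large, and $Jm=\Theta(L/\mu)$. Multiply $\widetilde\Phi$ by $\epsilon/S$, and rescale its argument so that the smoothness bound becomes $L$. The resulting function satisfies (5.1). Its noise is at most $\epsilon/K\le\epsilon_f$, and its gap is at least $2\epsilon$ wherever the front is at most $K/2$. Lemma 4.7 completes the proof. ∎

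**Remark 5.5.** By (5.1), Theorems 3.1 and 3.2 with gradient tolerance $\sqrt{2\mu\epsilon}$ give the corresponding upper bounds.

The convex analysis in [2] uses convexity only through $\phi-\phi^\star\le D\|\nabla\phi\|$. Our instances satisfy this inequality on their initial sublevel set, with $D=2\sqrt{\epsilon/\mu}$. The exponent in Theorem 5.4 is then of order $LD^2\epsilon_f/\epsilon^2$, which matches the convex floor $\epsilon\approx D\sqrt{L\epsilon_f}$ of [2]. The instances are not convex. They limit what can be deduced from these two inequalities, and give no lower bound for convex functions.

## 6 Final Remarks

For $0<\theta<1$, and away from one monotone curve, we have determined whether the nonconvex noise floor can be removed and what it costs to pass it. The hard instances use growing dimension, and we have not optimized the constants. The upper bounds count only queries and use the problem parameters.

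Two questions remain. First, our construction needs slack in $\theta$. It does not cover $\theta=0$, and in general it does not decide pairs on the curve. Second, we have a closed form for $\delta^*$ only on the intervals $[\theta_q,\theta_q']$. We conjecture that regular simplices are always extremal, that is,
$$\delta^*(\theta)=\frac1{\big\lfloor1+(1-\theta^2)^{-1/2}\big\rfloor}.$$
None of our results relies on this conjecture.
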